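# Tight I/O Bounds for Exact Attention Derivatives of Every Order under a Linear Spill Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of softmax attention and its derivatives is largely the traffic between high-bandwidth memory (HBM) and on-chip SRAM. For sequence length $N$, head dimension $d$ and SRAM size $M$, the FlashBoB algorithm of Givans, Crawshaw and Liu computes the second derivative with $O(N^2d^2/M)$ transfers. This is known to be optimal when $d^2\lesssim M\lesssim Nd$, among algorithms that recompute every score by a classical dot product.

We replace that assumption by a resource bound that FlashBoB meets. A *spill* is a word written to HBM and later read back, and FlashBoB makes $2N$ of them. For $N\ge d$, we prove that every exact algorithm with $A$ spills needs
$$\Omega\!\left(\frac{N^2d^2}{M\,(1+A/N)^2}\right)$$
transfers. The bound holds at every SRAM size. It allows arbitrary differentiable operations, arbitrary branching, and checkpoints of any size from earlier passes, including the whole attention matrix. The proof rests on a rigidity property of the attention Jacobian. We also give a matching algorithm for derivatives of every fixed order. With $O(N)$ spills, the I/O complexity at each order is therefore $\Theta(Nd+N^2d^2/M)$. For a sliding window of width $w\ge d$, it is $\Theta(Nd+Nwd^2/M)$.

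## 1 Introduction

FlashAttention [2] performs the forward and backward passes of exact attention with $O(N^2d^2/M)$ transfers. Second-order optimization and meta-learning also need the derivative of the backward pass, known as *backward-over-backward* (BoB). Givans, Crawshaw and Liu [1] recently achieved the same traffic for BoB. Their algorithm, FlashBoB, makes two passes and hands only two scalars per row from the first pass to the second.

Their matching lower bound [1, Theorem 4.5] is conditional, as they point out. It requires $M=\Omega(d^2)$, and it charges the algorithm for recomputing $QK^\top$ in the classical way. It does not cover an algorithm that reorganizes the algebra or replaces recomputation by richer checkpoints. We ask whether FlashBoB is optimal among all algorithms that are equally sparing with intermediate writes, however they compute.

Two obstacles stand in the way. First, classical time–space arguments treat scratch memory as if it were on chip. With $\Theta(N)$ words on chip, $O(Nd^2)$ transfers suffice, so these arguments lose a factor $N/M$ on long sequences. Second, parameter counting does distinguish SRAM from HBM, but attention has only $N^2$ independent weights. A direct count gives $\Omega(N^2/M)$ and loses the factor $d^2$.

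We overcome both through the $Nd\times Nd$ Jacobian of attention with respect to the keys. An algorithm with few spills and few reads expresses this matrix as a sparse part plus parts of small rank. Restricting to a constant number of random input and output features divides the number of sparse coefficients by about $d^2$, yet all $N^2$ weights remain visible. A triangular argument then shows that the low-rank parts cannot account for those weights. Our contributions are as follows.

- **A lower bound without score recomputation.** We prove the trade-off between spills and traffic stated in the abstract, for every $M$ and almost every $(Q,K,V)$ (Theorem 4.3). FlashBoB is therefore optimal among all algorithms with $O(N)$ spills.
- **Two passes at every order.** Differentiating repeatedly increases the number of row statistics, but two passes still suffice (Proposition 4.1 and Theorem 4.2).
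- **Tight bounds for more caches and masks.** The bounds match from constant SRAM size upward, for dense, causal and sliding-window attention (Corollary 4.4).

## 2 Related Work

**Attention I/O.** Saha and Ye [3] analyzed the forward pass in the pebbling model of Hong and Kung [8]. They also allowed fast matrix multiplication over finite fields, while still requiring the entries of $QK^\top$ to be computed. Li et al. [4] treated the backward pass under standard matrix multiplication. Bentley et al. [5] gave cache-oblivious algorithms that are optimal among those using classical dot products. The BoB bound of [1], which is closest to ours, is a reduction from [3]. Each of these bounds prescribes intermediate quantities that the algorithm must form. Approximate attention [6] and the circuit size of transformers [7] are related but separate questions.

**Time, space and writes.** Cutting a computation into segments by its outputs, and bounding the rank that a segment can produce, goes back to Grigoriev [9]; see also Abrahamson [10]. We follow that pattern in Lemma B.6, which handles large SRAM. Carson et al. [11] studied writes to slow memory as a resource separate from reads.

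**Matrix rigidity.** Valiant [12] introduced sparse-plus-low-rank decompositions as a lower-bound tool, and they also characterize systematic linear data structures [15]. Algebraic independence is a standard source of rigidity [13]. Goldreich and Tal [14] proved rigidity for random Toeplitz matrices by passing to submatrices with about as many free parameters as entries. Our restriction to a few features has the same purpose. The step specific to attention is Lemma B.7.

## 3 Background and Preliminaries

**Single-head attention.** Let $Q,K,V\in\mathbb R^{N\times d}$ have rows $q_i,k_j,v_j$, and let $\tau=1/\sqrt d$. A mask is a fixed set $\mathcal V\subseteq[N]^2$ of valid pairs, with at least one in each row. Put $p_{ij}=\exp(\tau\langle q_i,k_j\rangle)$ on $\mathcal V$ and $p_{ij}=0$ elsewhere, and define
$$Z_i=\sum_jp_{ij},\qquad P_{ij}=p_{ij}/Z_i,\qquad O=PV.$$
The rows of $O$ are $o_i$. The forward pass saves $L_i=\log Z_i$.

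**Masks.** Throughout, $d\le w\le N$. A mask is *$(w,\rho)$-regular* if every row and column has at most $w$ valid pairs and $|\mathcal V|\ge\rho Nw$. It is *$w$-banded* if $|i-j|<w$ on $\mathcal V$. Any mask with at least $\rho N^2$ valid pairs has both properties with $w=N$, which is the setting of [1, Theorem 4.5]. The sliding window $0\le i-j<w$ has both with $\rho=1/2$.

**Two-level hierarchy.** SRAM holds $M$ real words and HBM is unbounded. A *program* is a finite sequence of instructions of three kinds:

- read one word from HBM into SRAM;
- write one word from SRAM to HBM;
- replace the SRAM contents by their image under any map that is differentiable on an open subset of $\mathbb R^M$.

Inputs start in HBM, and each output entry must be written to its own cell. The *traffic* is the number of reads and writes. A *spill* is a write whose value is later read, possibly many times.

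An *algorithm* is a countable family of programs, together with an arbitrary rule that selects one for each input. The selected program must be defined and exactly correct on that input. The rule is free and sees the entire input, so it covers comparisons, maxima, rounding and data-dependent addressing. We write $T$ and $A$ for the worst-case traffic and number of spills.

## 4 Algorithm and Analysis

We first define the higher derivatives (§4.1). We then expose their affine structure (§4.2), give the schedule (§4.3), and state the lower bound (§4.4).

### 4.1 Iterated backward passes

Let $g_0(Q,K,V)=O$. Suppose $g_{r-1}$ has the list of inputs $X$. Let $U$ contain one cotangent matrix in $\mathbb R^{N\times d}$ for each output of $g_{r-1}$, and set
$$\Phi_r(X,U)=\langle g_{r-1}(X),U\rangle,\qquad g_r(X,U)=\nabla_X\Phi_r(X,U).$$
Thus $g_1$ is the backward pass, with cotangent $dO$. The map $g_2$ is BoB, with cotangents $U_Q,U_K,U_V$.

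### 4.2 Affine fusion at every order

Call $Q$ and $dO$ *row-side* inputs, and call $K$ and $V$ *column-side* inputs. Each later cotangent is paired with the gradient of an earlier input and belongs to that input's side. Write $x_i^s$ and $y_j^t$ for the rows of the inputs on the two sides, with $x_i^1=q_i$ and $y_j^1=k_j$. Let $\Gamma_{ij}=(\langle x_i^s,y_j^t\rangle)_{s,t}$.

**Proposition 4.1 (Affine fusion).** *For every $r\ge1$ there are polynomial maps $\psi,\chi^{st}$ with values in $\mathbb R^{2^r}$ and a rational function $\phi$, each computable in $O_r(1)$ operations, with the following property. Define*
$$m_i=\sum_jP_{ij}\psi(\Gamma_{ij}),\qquad \beta_i=\nabla\phi(m_i),\qquad B^s_{il}=\sum_{j,t}P_{ij}\,\chi^{st}_l(\Gamma_{ij})\,y_j^t .$$
*Then*
$$\nabla_{x_i^s}\Phi_r=\sum_{l=1}^{2^r}\beta_{il}B^s_{il},\qquad 
\nabla_{y_j^t}\Phi_r=\sum_{i,s}P_{ij}\,\langle\beta_i,\chi^{st}(\Gamma_{ij})\rangle\,x_i^s. \tag{1}$$

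The accumulators $B^s_{il}$ do not involve $\beta_i$, so they can be formed in the same sweep as $m_i$. This extends the idea of [1, Proposition 4.1] beyond $r=2$.

### 4.3 Algorithm

**Algorithm 1.** The inputs of $g_r$ and the vector $L$ are in HBM. Blocks contain $\Theta_r(\min\{N,M/d\})$ consecutive tokens.

1. *Pass 1 (row-major).* Load a row block and stream the columns that interact with it. Accumulate $m_i$ and $B^s_{il}$. Compute $\beta_i$, and write it together with the row-side outputs given by (1).
2. *Pass 2 (column-major).* Load a column block and stream the rows that interact with it, along with their $L_i$ and $\beta_i$. Accumulate the column-side outputs by (1) and write them.

**Theorem 4.2 (Correctness, memory and traffic).** *For each $r\ge1$ there is a constant $M_r$ such that, for every $w$-banded mask and every $M\ge M_r$, the map $g_r$ can be computed exactly with at most $2^rN$ spills and traffic $O_r(Nd+Nwd^2/M)$. If $M\ge M_rd$, Algorithm 1 achieves this in two passes with $O_r(Nwd)$ operations.*

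Both statements are proved in Appendix A.

### 4.4 I/O optimality at every cache size

The lower bound uses one of the newest cotangents, $u$, and one output, $z$. For BoB, these are $u=U_K$ and $z=\nabla_{dO}\Phi_2$. Lemma B.2 identifies them at every order.

We grant *free preprocessing*: the algorithm, and the initial contents of all cells other than those holding $u$, may depend arbitrarily on every input except $u$. In particular, the scores, $P$, and all other checkpoints of earlier passes cost nothing. We also allow atomic additions to outputs other than $z$, provided those cells are never loaded.

**Theorem 4.3 (Main lower bound).** *There is an absolute constant $c>0$ with the following property. Let the mask be $(w,\rho)$-regular, and let $r\ge1$ and $M\ge1$. For almost every $(Q,K,V)$, every exact algorithm for $g_r$, even with free preprocessing, satisfies*
$$T\ \ge\ c\,\rho^6\,\frac{Nwd^2}{M\,(1+A/N)^2}.$$

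The proof is in Appendix B. Writing the output costs at least $Nd$ transfers, so the two theorems combine as follows.

**Corollary 4.4 (Tight bound).** *Fix $r\ge1$, $\rho>0$ and $C\ge2^r$. For every $w$-banded, $(w,\rho)$-regular mask and every $M\ge M_r$, the least traffic of an exact algorithm for $g_r$ with at most $CN$ spills is*
$$\Theta\!\left(Nd+\frac{Nwd^2}{M}\right).$$

*Remark.* FlashBoB spills only its $2N$ row scalars. By its traffic formula [1, Theorem 4.3], it is optimal in this class for dense and causal attention throughout $d\lesssim M\lesssim Nd$.

*Remark.* A bound of this form at all cache sizes must restrict spills. When $M=o(d^2)$, storing the $N\times N$ intermediates and using blocked matrix multiplication costs only $O(N^2d/\sqrt M)$, as in [3, 4]. Theorem 4.3 shows that no such saving is possible with $O(N)$ spills.

## 5 Discussion

The factor $d^2$ in the traffic of FlashBoB does not come only from recomputing scores. Under a linear spill budget it persists even when all attention weights are known for free. An exact algorithm that improves the traffic by a factor $f\to\infty$ must make $\Omega(N\sqrt f)$ spills.

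**Limitations.** Theorem 4.3 is tight for $A=O(N)$ and weakens beyond that. Algorithms that repeatedly reload partial outputs can have many more spills. If they recompute scores classically, [1, Theorem 4.5] still covers them, so neither lower bound contains the other.

We do not know whether the tight bound extends to $A=\Theta(Nd)$. For $w=d=N$, constant $M$ and $A\ge N$, our bound reads $\Omega(n^3/A^2)$ with $n=Nd$. Up to a logarithm, this is the decay obtained for Toeplitz rigidity in [14].

The lower bound concerns exact real computation and makes no claim about approximation. The constants in Theorem 4.2 grow quickly with $r$, and we have not implemented Algorithm 1.

## Appendix A. Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** We show by induction that
$$\Phi_r=\sum_i\phi_r(\tilde m_i),\qquad \tilde m_i=\sum_jp_{ij}\psi_r(\Gamma_{ij})\in\mathbb R^{2^r}. \tag{2}$$
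Here $\psi_r$ is polynomial with first coordinate $1$. The function $\phi_r$ is rational and homogeneous of degree zero, and its denominator is a power of its first argument. That argument equals $Z_i>0$ in (2).

For $r=1$, take $\psi_1=(1,\langle do_i,v_j\rangle)$ and $\phi_1(a,b)=b/a$.

For the inductive step, let $U'$ be the new cotangents. By definition,
$$\Phi_{r+1}=\frac{d}{d\epsilon}\Phi_r(X+\epsilon U',U)\Big|_{\epsilon=0}.$$
Denote this derivative by a dot. Each $\dot\Gamma^{st}=\langle\dot x^s,y^t\rangle+\langle x^s,\dot y^t\rangle$ is linear in the enlarged list of inner products, and $\dot p_{ij}=\tau\dot\Gamma_{ij}^{11}p_{ij}$. Hence (2) holds at order $r+1$ with
$$\psi_{r+1}=\bigl(\psi_r,\ \tau\dot\Gamma^{11}\psi_r+D\psi_r\,\dot\Gamma\bigr),\qquad \phi_{r+1}(m,m')=\langle\nabla\phi_r(m),m'\rangle .$$
These maps have the required properties.

Now put $\psi=\psi_r$, $\phi=\phi_r$ and
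$$\chi^{st}=\frac{\partial\psi}{\partial\Gamma^{st}}+\tau\,\mathbf 1[s=t=1]\,\psi .$$
The derivative of (2) with respect to $\Gamma_{ij}^{st}$ is $p_{ij}\langle\nabla\phi(\tilde m_i),\chi^{st}(\Gamma_{ij})\rangle$. Since $\tilde m_i=Z_im_i$ and $\nabla\phi$ is homogeneous of degree $-1$, this equals $P_{ij}\langle\beta_i,\chi^{st}(\Gamma_{ij})\rangle$. The chain rule gives (1). ∎

**Proof of Theorem 4.2.** Correctness follows from (1). The only written words that are read back are the entries of the $\beta_i$.

Choose $c_r$ so that one token, with its accumulators and workspace, occupies at most $c_rd$ words. Take $M_r\ge2c_r$ sufficiently large. If $M\ge M_rd$, use blocks of $b=\min\{N,\lfloor M/(2c_rd)\rfloor\}$ tokens and stream the other side one token at a time. A block interacts with fewer than $b+2w$ tokens. Each pass therefore has traffic
$$O_r\bigl(\lceil N/b\rceil(b+w)d\bigr)=O_r(Nd+Nwd^2/M).$$
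There are fewer than $2Nw$ valid pairs, and each costs $O_r(d)$ operations.

Now suppose $M_r\le M<M_rd$. By streaming coordinates, any $\Gamma_{ij}$ can be computed with $O_r(d)$ reads and $O_r(1)$ words of SRAM. First compute and write all $\beta_i$, at cost $O_r(Nwd)$. Then divide each token's outputs into $O_r(d/M)$ chunks that fit in half of SRAM. Evaluate a chunk by summing (1) directly over the token's at most $2w$ partners, with $O_r(d)$ reads per partner. The total is $O_r(Nwd^2/M)$. ∎

## Appendix B. Lower bound

We use $\operatorname{nnz}$ for the number of nonzero entries and set $\sigma=1+A/N$. Note that $T\ge Nd$ and $\rho\le1$.

### B.1 From an algorithm to a matrix decomposition

**Lemma B.1 (Generic inputs).** *For almost every $(Q,K,V)$, the entries of $Q$ and $V$ together with the numbers $p_{ij}$, $(i,j)\in\mathcal V$, are algebraically independent over $\mathbb Q$.*

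*Proof.* A nonzero polynomial in these quantities is a finite sum
$$\sum_n c_n(Q,V)\exp\Bigl(\tau\sum_{ij}n_{ij}\langle q_i,k_j\rangle\Bigr),$$
with nonzero polynomials $c_n$ and distinct bilinear exponents. Choose a point where every $c_n$ is nonzero and the exponents take distinct values. If $K$ is scaled by a large positive number, the term with the largest exponent dominates. The sum is therefore a nonzero real-analytic function, and its zero set is null. There are only countably many polynomials over $\mathbb Q$. ∎

Fix such a triple for the rest of the proof. Let $J=\partial O/\partial K$. Its rows and columns are indexed by $[N]\times[d]$, and
$$J_{(i,a),(j,b)}=\tau P_{ij}(v_{ja}-o_{ia})\,q_{ib}. \tag{3}$$
Put $J_r=J$ for even $r$ and $J_r=J^\top$ for odd $r$.

**Lemma B.2 (Linearization).** *For $r\ge1$, the map $g_r$ has a newest cotangent $u$ and an output $z$ with $z=J_ru+z_0$, where $z_0$ does not depend on $u$. An algorithm for $g_r$ yields a single program for $u\mapsto J_ru$ with at most $T$ transfers and $A$ spills. All its on-chip operations are linear, and all cells outside $u$ start at zero.*

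*Proof.* Suppose an output of $g_{r-1}$ has Jacobian $J_{r-1}$ with respect to some input. Let $u$ be the cotangent of that output, and let $z$ be the gradient of $\Phi_r$ with respect to that input. Then $z$ equals $J_{r-1}^\top u$ plus contributions from the other cotangents. Induction from the pair $(K,O)$ proves the first claim.

Fix all inputs except $u$, and discard atomic additions to other outputs. There are countably many programs, so one is selected on a set of $u$ that is not null. Its output $z=f(u)$ is defined and differentiable on an open set. The subset where $f(u)=J_ru+z_0$ is relatively closed and has positive measure, so it contains a Lebesgue density point $u_0$.

We have $Df(u_0)=J_r$. Otherwise $f(u)-J_ru-z_0$ would be nonzero throughout a small open cone with apex $u_0$, contradicting density. Replace each on-chip operation by its derivative along the run at $u_0$, and replace the fixed initial contents by zero. By the chain rule, the resulting program computes $J_ru$. ∎

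It is convenient to remove the softmax normalization. Define
$$W_{(i,a),(j,b)}=p_{ij}\,v_{ja}\,q_{ib}.$$
By (3), $W=\Delta J+W'$, where $\Delta$ is diagonal with entries $Z_i/\tau$ and $W'$ has entries $o_{ia}p_{ij}q_{ib}$. For fixed $i$ the rows of $W'$ are proportional, so $\operatorname{rank}W'\le N$.

For odd $r$ we use $W^\top=J^\top\Delta+W'^\top$ instead. This matrix has the same form as $W$, with the mask transposed and the roles of $Q$ and $V$ exchanged. Regularity and algebraic independence are unaffected by that exchange, and we use no other property of the entries. We therefore write $W$ in both cases. For $d'\le d$, let $W_{d'}$ be its submatrix with $a,b\le d'$.

**Lemma B.3 (Decomposition).** *Let $1\le d'\le d$ and $h\ge1$ be integers. The rows of $W_{d'}$ can be partitioned into $\lceil Nd'/h\rceil$ sets $I_t$ of size at most $h$, with associated column sets $R_t$ satisfying $\sum_t|R_t|\le T$, so that*
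$$W_{d'}=W^{\rm read}+W^{\rm chip}+W^{\rm spill},$$
*where*

1. *the rows $I_t$ of $W^{\rm read}$ vanish outside the columns $R_t$;*
2. *the rows $I_t$ of $W^{\rm chip}$ have rank at most $M$;*
3. *$\operatorname{rank}W^{\rm spill}\le\sigma N$.*

*Proof.* In the linear program, mark the last write to each $z_{ia}$ with $a\le d'$. Cut the program into segments containing $h$ marked writes each, except possibly the last. Let $I_t$ index the marked writes of segment $t$. Let $R_t$ index the original entries $u_{jb}$, $b\le d'$, that this segment reads.

Every value written in the segment is a linear combination of three kinds of values: entries of $u$ read in the segment, the $M$ words in SRAM at its start, and spilled words. Over the whole program, the spilled words are at most $A$ linear forms in $u$. This decomposes the relevant submatrix of $J_r$ as claimed, with rank at most $A$ in the third part.

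Row and column scalings preserve the three properties. Adding the corresponding submatrix of $W'$ or $W'^\top$ to the third part raises its rank to at most $A+N=\sigma N$. ∎

### B.2 Two boundary regimes

The first bound is a standard parameter count. We need it when $\sigma$ is comparable to $d$ or larger.

**Lemma B.4.** $T\ge\rho Nw/(11M)$.

*Proof.* If $T<M$, then $|\mathcal V|\le N^2\le T^2\le MT$, and we are done.

Otherwise, cut the linear program into at most $2T/M$ pieces with at most $M$ transfers each. A piece maps its initial SRAM contents and its reads linearly to its writes and final SRAM contents. It is described by at most $4M^2$ coefficients. Composing the pieces expresses every entry of $J$ as an integer polynomial in at most $8MT$ numbers.

Adjoin these numbers to $\mathbb Q(\tau,Q,V)$. Also adjoin all $Z_i$, all $o_{i1}$, and the $p_{ij}$ for which $v_{j1}=o_{i1}$. There is at most one such $j$ for each $i$. By (3) with $a=b=1$, the resulting field contains every $p_{ij}$. Since $\tau$ is algebraic, Lemma B.1 gives $|\mathcal V|\le8MT+3N\le11MT$. ∎

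The next two lemmas handle large SRAM.

**Lemma B.5.** *Every submatrix $Y$ of $W$ satisfies $\operatorname{nnz}(Y)\le8wd\cdot\operatorname{rank}Y$.*

*Proof.* The minors of $Y$ are integer polynomials in algebraically independent numbers. Substituting other values for these numbers therefore cannot increase the rank.

Independently replace every $v_j$ and every $q_i$ by a uniformly random standard basis vector. Independently replace each valid $p_{ij}$ by $1$ with probability $d/(4w)$, and by $0$ otherwise. A given nonzero entry, at position $((i,a),(j,b))$, becomes $1$ with probability $1/(4wd)$.

Condition on this event. It is then the only nonzero entry arising from the pair $(i,j)$. Each other valid pair $(i,j')$ places a $1$ in the same row with probability at most $1/(4w)$. The corresponding statement holds for the column. Thus the entry is alone in its row and column with conditional probability at least $1/2$.

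Some substitution therefore leaves at least $\operatorname{nnz}(Y)/(8wd)$ such isolated entries. They form a permutation submatrix. ∎

**Lemma B.6.** $T\ge\rho^2Nwd^2/\bigl(132(M+\sigma w)\bigr)$.

*Proof.* Let $h=\lceil32(M+\sigma w)/\rho\rceil$, so that $h\le33(M+\sigma w)/\rho$. It suffices to prove $T\ge\rho Nwd^2/(4h)$. If $h>wd$, this follows from $T\ge Nd$.

Otherwise, apply Lemma B.3 with $d'=d$. Select each segment independently with probability $\gamma=h/(wd)$. Let $Y$ be the submatrix of $W$ whose rows lie in a selected $I_t$ and whose columns lie in no selected $R_t$. The part $W^{\rm read}$ vanishes there. The expected number of selected segments is at most $2\gamma Nd/h=2N/w$, so
$$\mathbb E\operatorname{rank}Y\le\sigma N+2MN/w .$$

The matrix $W$ has $|\mathcal V|d^2$ nonzero entries, of which at most $hT$ lie in $\bigcup_tI_t\times R_t$. Let $f_c$ count the sets $R_t$ containing column $c$. Any other nonzero entry in column $c$ belongs to $Y$ with probability at least $\gamma(1-\gamma f_c)$. Each column has at most $wd$ nonzero entries, and $\sum_cf_c\le T$. Hence
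$$\mathbb E\operatorname{nnz}(Y)\ge\gamma(|\mathcal V|d^2-hT)-\gamma^2wdT=\gamma(|\mathcal V|d^2-2hT).$$
Lemma B.5 now gives
$$\rho Nwd^2-2hT\le\frac{8Nwd^2(\sigma w+2M)}h\le\frac{\rho Nwd^2}2,$$
which is the required bound. ∎

### B.3 Rigidity on a few features

Order $[N]\times[d']$ lexicographically. The *lead* of a nonzero vector is the position of its last nonzero entry. By Gaussian elimination, the number of leads occurring in a subspace equals its dimension. We view a vector $\mu\in\mathbb R^{[N]\times[d']}$ as a list of blocks $\mu_1,\dots,\mu_N\in\mathbb R^{d'}$.

We use one standard fact [16, Chapter VIII, §5]. If $\mathbb F\subset\mathbb R$ is a field and $p\in\mathbb R$ is transcendental over $\mathbb F$, then there is a derivation $\partial:\mathbb R\to\mathbb R$ with $\partial|_{\mathbb F}=0$ and $\partial p=1$. Here a derivation is an additive map satisfying the product rule. It is obtained by extending $p$ to a transcendence basis and extending $\partial/\partial p$ across the remaining algebraic extension.

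**Lemma B.7 (Rigidity).** *Let $F_1,F_2\subseteq[d']$ have size $\kappa\ge1$, and let $\widehat W$ consist of the columns $[N]\times F_2$ of $W_{d'}$. Let $\Lambda$ be a real matrix with $N\kappa-\ell$ nonzero rows in $\mathbb R^{[N]\times[d']}$, whose leads are distinct and lie in $[N]\times F_1$. If*
$$\Lambda\widehat W=G+H,\qquad\operatorname{rank}H\le s,$$
*then*
$$|\mathcal V|\le\operatorname{nnz}(\Lambda)+\operatorname{nnz}(G)+\frac{w(\ell+2s)}\kappa+2N(d'-1). \tag{4}$$

*Proof.* In this proof, $q_i$ and $v_j$ are truncated to their first $d'$ coordinates.

*Step 1: null vectors ending at almost every token.* The rows of $\Lambda$ are independent. The space $\{\Lambda^\top\zeta:\zeta^\top H=0\}$ therefore has dimension at least $N\kappa-\ell-s$. Each of its leads is the lead of a row of $\Lambda$, and so lies in $[N]\times F_1$.

A token $i$ at which no lead occurs accounts for $\kappa$ missing positions. Hence, for all but $(\ell+s)/\kappa$ indices $i$, we can choose $\mu^{(i)}=\Lambda^\top\zeta^{(i)}$ such that $\zeta^{(i)\top}H=0$ and the last nonzero block of $\mu^{(i)}$ is block $i$.

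Similarly, $\ker H\subseteq\mathbb R^{[N]\times F_2}$ has dimension at least $N\kappa-s$. For all but $s/\kappa$ indices $j$, choose $\nu^{(j)}\in\ker H$ whose last nonzero block is block $j$. We regard its blocks as vectors in $\mathbb R^{d'}$ by padding with zeros.

*Step 2: most pairs are good.* Call $(i,j)\in\mathcal V$ *good* if both vectors have been chosen and
$$\langle\mu^{(i)}_i,v_j\rangle\,\langle q_i,\nu^{(j)}_j\rangle\ne0 .$$
Call the other valid pairs *bad*. Missing vectors account for at most $w(\ell+2s)/\kappa$ bad pairs.

By algebraic independence, any $d'$ of the $v_j$ are linearly independent. For fixed $i$, the first factor thus vanishes for at most $d'-1$ indices $j$. Likewise, for fixed $j$, the second vanishes for at most $d'-1$ indices $i$. The last two terms of (4) therefore bound the number of bad pairs.

*Step 3: a triangular argument.* Suppose (4) fails. Let $\mathbb F$ be generated over $\mathbb Q(Q,V)$ by the nonzero entries of $\Lambda$ and $G$, and by the $p_{ij}$ at bad pairs. There are fewer than $|\mathcal V|$ generators, so some $p_{ij}$ is transcendental over $\mathbb F$. Choose a derivation $\partial$ that vanishes on $\mathbb F$ but not on all the $p_{ij}$, and apply it to matrices entrywise.

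Let $(i,j)$ be the lexicographically first pair with $\partial p_{ij}\ne0$. This pair is good. Write $\mu,\zeta,\nu$ for its chosen vectors. Differentiating $H\nu=0$ and using $\zeta^\top H=0$ gives
$$\zeta^\top(\partial H)\nu=-\zeta^\top H\,\partial\nu=0 .$$
Since $\partial\Lambda=0$ and $\partial G=0$, we also have $\partial H=\Lambda\,\partial\widehat W$. It follows that
$$0=\mu^\top(\partial\widehat W)\nu=\sum_{i'\le i,\ j'\le j}(\partial p_{i'j'})\,\langle\mu_{i'},v_{j'}\rangle\,\langle q_{i'},\nu_{j'}\rangle .$$
Every pair in this sum other than $(i,j)$ precedes $(i,j)$, so its term is zero. The term at $(i,j)$ is nonzero because the pair is good. This is a contradiction. ∎

### B.4 Proof of Theorem 4.3

Set
$$h=\lceil16M/\rho\rceil,\qquad\kappa=\lceil16\sigma/\rho\rceil,\qquad d'=\lceil\rho d/16\rceil .$$
Since $h\le17M/\rho$ and $\kappa\le17\sigma/\rho$, it suffices to prove
$$T\ge\frac{\rho^3Nwd^2}{512\,h\kappa^2}. \tag{5}$$

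**Case 1: $\kappa>d'$.** Then $\rho^2d^2<256\kappa^2$. The right side of (5) is at most $\rho Nw/(32M)$, and Lemma B.4 applies.

**Case 2: $\kappa h>\rho w/8$.** Then $\sigma w\le\rho\kappa w/16<h\kappa^2/2$, and $M\le h/16$. Thus $M+\sigma w\le h\kappa^2$, and Lemma B.6 gives (5).

**Case 3: $\kappa\le d'$ and $\kappa h\le\rho w/8$.** Apply Lemma B.3 with these values of $d'$ and $h$. For each $t$, the vectors $\lambda$ supported on $I_t$ with $\lambda^\top W^{\rm chip}=0$ form a space of dimension at least $|I_t|-M$. Choose a basis of it with distinct leads.

The sets $I_t$ are disjoint, so all chosen vectors have distinct leads. Because $h\le Nd'$, the number of positions that are not leads is at most
$$M\lceil Nd'/h\rceil\le2MNd'/h\le\rho Nd'/8 .$$

Choose independent, uniformly random $\kappa$-element subsets $F_1,F_2$ of $[d']$. Let the rows of $\Lambda$ be the chosen vectors whose leads lie in $[N]\times F_1$, and write their number as $N\kappa-\ell$. Each has at most $h$ nonzero entries, so
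$$\mathbb E\,\ell\le\rho N\kappa/8,\qquad\operatorname{nnz}(\Lambda)\le N\kappa h\le\rho Nw/8 .$$

Let $G$ and $H$ be the restrictions of $\Lambda W^{\rm read}$ and $\Lambda W^{\rm spill}$ to the columns $[N]\times F_2$. Since $\Lambda W^{\rm chip}=0$, we have $\Lambda\widehat W=G+H$ with $\operatorname{rank}H\le\sigma N$. A row of $G$ coming from segment $t$ is supported on $R_t\cap([N]\times F_2)$. The independence of $F_1$ and $F_2$ gives
$$\mathbb E\operatorname{nnz}(G)\le\sum_t\frac{h\kappa}{d'}\cdot\frac{|R_t|\kappa}{d'}\le\frac{h\kappa^2T}{d'^2}.$$

Inequality (4) holds for every choice of $F_1,F_2$, with $s=\sigma N$. Take expectations. Each of the four quantities
$$\mathbb E\operatorname{nnz}(\Lambda),\qquad\frac{w\,\mathbb E\,\ell}{\kappa},\qquad\frac{2w\sigma N}{\kappa},\qquad2N(d'-1)$$
is at most $\rho Nw/8$. For the last one we use $d\le w$. Therefore
$$\rho Nw\le\frac{h\kappa^2T}{d'^2}+\frac{\rho Nw}2 .$$
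Since $d'\ge\rho d/16$, this proves (5) and the theorem. ∎
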